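# A Bicriteria Approximation Scheme for Logo Matching Under Quasiconformal Deformations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A reference logo and a test image are given as planar sets of $n$ and $m$ interest points with integer coordinates, with a nonnegative weight on each candidate match. We seek the heaviest set of matches realized by a single $K$-quasiconformal homeomorphism of the plane. No parametric model is assumed, and clutter and occlusion are arbitrary. For fixed $1\le K<K'$ and $\varepsilon>0$, we give a deterministic polynomial-time algorithm that returns a piecewise affine $K'$-quasiconformal homeomorphism with at least $1-\varepsilon$ times this optimal weight. The same algorithm reaches the full weight in time $2^{O(\sqrt n)}$ times a polynomial. For $K>1$, reaching the full weight is NP-hard, however large the constant $K'$ is. The constants in the running times come from compactness arguments and are not explicit.**

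***Index Terms*—Logo detection, non-rigid matching, consensus maximization, quasiconformal maps, approximation schemes.**

## I. Introduction and Related Work

A logo printed on a shirt, a flag or a bag is not an affine copy of its reference image. Its scale and orientation change from place to place, part of it may be hidden, and most interest points in the picture belong to other objects. Sahbi, Ballan, Serra and Del Bimbo [1] therefore proposed *model-free* matching, in which each match is supported, recursively, by the matches in its spatial context. Their analysis models the supporting matches by independent binomial counts. It does not ensure that the selected matches come from one deformation, and they leave a context for non-rigid transformations to future work.

Their principle points to a definite class of deformations. Each context is a disc, measured in the scale and orientation of its own interest point. A deformation may thus rescale and rotate different discs differently, as long as each stays roughly round. The orientation-preserving homeomorphisms that keep all discs uniformly round are exactly the *quasiconformal* maps. It even suffices to ask this at some sequence of vanishing scales at each point [2].

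This class is infinite-dimensional, so poses cannot be enumerated. Nor can one match patches separately, since the answers need not fit into one homeomorphism. We show that near-optimal matching over the whole class is nevertheless possible in polynomial time, if the distortion bound may be exceeded by an arbitrarily small fixed amount.

### A. Related Work

The closest work is that of Lipman *et al.* [3]. They ask for the largest set of candidate matches aligned by a map of bounded conformal distortion, and give an iteration that converges to a critical point of their objective. Probst *et al.* [4] solve an integer-programming relaxation of model-free consensus maximization by branch and bound. Neither gives a polynomial-time approximation guarantee. Goswami *et al.* [5] approximate extremal quasiconformal maps when the correspondence and its isotopy class are already known.

Existing guarantees for finding a correspondence cover narrower settings. There are approximation schemes for finite-dimensional groups such as rigid motions [6]. Felzenszwalb [7] optimizes exactly over deformations of a triangulated polygon without interior vertices, whereas two-dimensional elastic image matching is NP-complete [8]. Kenyon, Rabani and Sinclair [9] find optimal bijections of small bi-Lipschitz distortion between subsets of the line, and Benjamini *et al.* [10] treat random point sets. In doubling spaces, Allair and Vigneron [11] approximate the bi-Lipschitz distortion of an $n$-point pattern within $1+\varepsilon$. Their running time has a factor $2^{O(n^2\log n)}$, and every pattern point must be matched.

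To our knowledge, no polynomial-time approximation scheme, even a bicriteria one, was known for matching under quasiconformal homeomorphisms.

### B. Paper Contribution and Organization

Identify the plane with $\mathbb C$. An orientation-preserving homeomorphism $f\in W^{1,2}_{\rm loc}$ is *$K$-quasiconformal* ($K$-qc) if its dilatation, the ratio of the singular values of $Df$, is at most $K$ almost everywhere. Equivalently, its Beltrami coefficient $\mu_f=f_{\bar z}/f_z$ satisfies $|\mu_f|\le (K-1)/(K+1)$. All qc maps below are homeomorphisms of $\mathbb C$.

An instance consists of $n$ logo points $\mathcal S_X\subset\mathbb Z[i]$, $m$ image points $\mathcal S_Y\subset\mathbb Z[i]$, and nonnegative integer weights $w(x,y)$, such as descriptor similarities. Let $|I|$ be its binary length, and let $b\ge1$ be the least integer such that all points have modulus at most $2^b$. Put
$$
\operatorname{score}(f)=\sum_{x\in\mathcal S_X:\ f(x)\in\mathcal S_Y}w(x,f(x)),\qquad
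\mathrm{OPT}_K=\max_{f\ K\text{-qc}}\operatorname{score}(f).
$$

**Theorem 1:** *Fix $1\le K<K'$. There is a deterministic algorithm that, given an instance and a rational $\varepsilon\in[0,1)$, returns a $K'$-qc map $g$ with finitely many affine pieces and*
$$\operatorname{score}(g)\ge(1-\varepsilon)\,\mathrm{OPT}_K .$$
*It runs in time $2^{O(W)}|I|^{c_0}$, where*
$$W=\min\{\sqrt n,\ \varepsilon^{-1}\log_2(2n)\}.$$
*Here $W=\sqrt n$ if $\varepsilon=0$, the constant $c_0$ is absolute, and the constant in $O(W)$ depends only on $K,K'$.*

For fixed $\varepsilon>0$ the time is polynomial. The guarantee is multiplicative, so it remains meaningful when only a tiny part of the logo is visible. The loss in weight cannot be avoided in polynomial time unless P = NP.

**Theorem 2:** *Fix $1<K\le K'$. For weights in $\{0,1\}$, it is NP-hard to distinguish $\mathrm{OPT}_K=n$ from $\mathrm{OPT}_{K'}<n$. The reduction maps a 3-SAT formula with $s$ clauses to an instance with $n=O(s^2)$.*

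The main idea is to replace the context of a point by the context of a region: its boundary, together with the image of that boundary. We show that some near-optimal deformation can be assembled from contexts that each take only $O(W)$ bits beyond a starting position. This rests on a discretization of qc maps that preserves the matches exactly, raises the dilatation arbitrarily little, and uses a bounded number of bits per mesh edge (Proposition 2).

Several tools are borrowed. Dynamic programming over a dissection follows Arora [12]. Deleting points to pad a hierarchy at every scale is in the spirit of Mendel and Naor [13]. The mesh is a warped quadtree as in [14], and the degree argument for bijectivity is standard [15]. Approximating qc maps from a finite library of local models goes back to Carleson [16]; see also [17]. The closest precursor of Proposition 2 is Bishop's theorem [18] that a $K$-qc self-map of the half-plane has the same boundary values as a hyperbolically bi-Lipschitz $(K+\varepsilon)$-qc map. The reduction uses a grid constraint problem like that of [19].

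Section II defines the contexts and the algorithm. Section III proves Theorem 1, and Section IV proves Theorem 2. Proposition 2 is proved in the Appendix.

## II. Matching Through Closed Contexts

We write $D(z,t)$ for an open disc. A *similarity* is a map $A(z)=az+a_0$ with $A'=a\neq0$. A map is *normalized* if it fixes $0$ and $1$. We use the following standard facts [20, Chs. 3 and 5].

- **(F1)** The composition of a $K_1$-qc and a $K_2$-qc map is $K_1K_2$-qc. Every measurable $\mu$ with $|\mu|\le(K-1)/(K+1)$ is the coefficient of a unique normalized $K$-qc map. For qc maps $f,h$ and open $U$, the map $f\circ h^{-1}$ is holomorphic on $h(U)$ if and only if $\mu_f=\mu_h$ a.e. on $U$.
- **(F2)** If $f$ is $K$-qc and $t=|z-z_0|/|z_1-z_0|$, then
$$|f(z)-f(z_0)|\le C_K\max\{t^K,t^{1/K}\}\,|f(z_1)-f(z_0)|.$$
- **(F3)** The normalized $K$-qc maps form a compact set under locally uniform convergence. When they converge, so do their inverses.
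- **(F4)** If the coefficients of normalized $K$-qc maps converge a.e. to $\mu$, the maps converge locally uniformly to the normalized map with coefficient $\mu$.
- **(F5)** If $A$ is a similarity and $E$ is $\delta|A'|$-Lipschitz with $\delta<1$, then $A+E$ is $\frac{1+\delta}{1-\delta}$-qc.

In Sections II and III we decrease $K'$ if necessary so that it is rational. The algorithm uses one integer $B=B(K,K')$, fixed in Section III. Constants implied by $O(\cdot)$ and $\asymp$ depend only on $K,K'$. The letters $c,C$ denote positive absolute constants.

### A. Context

A *labelled point* is a pair $a=(v,u)\in\mathbb C^2$, read as "$v$ is sent to $u$". We consider formal integer sums of edges $[a,a']$, with $[a,a']=-[a',a]$ and $[a,a]=0$. Such a sum is a *cycle* if the total coefficient entering each labelled point equals the total leaving it. Its *area* is the linear function that assigns $\frac12\operatorname{Im}(\bar vv')$ to the edge $[(v,u),(v',u')]$.

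A *node* is a labelled point $(v,u)$ with two integer scales $j,k\in[-Bb,Bb]$ such that, for some $(x,y)\in\mathcal S_X\times\mathcal S_Y$,
$$
v\in2^j\mathbb Z[i],\quad u\in2^k\mathbb Z[i],\quad |v-x|\le B2^j,\quad |u-y|\le B2^k. \tag{1}
$$
A *step* from this node to a node $(v',u',j',k')$ is allowed if
$$
|j-j'|\le B,\quad |k-k'|\le B,\quad |v-v'|\le B2^j,\quad |u-u'|\le B2^k. \tag{2}
$$

Fix an integer $p\in[BW,2BW]$. A *context* is a cycle of positive area of the form
$$Z=\sum_t c_t[a_{t-1},a_t],\qquad c_t\in\{-1,0,1\},$$
where $a_0,a_1,\dots$ are the labelled points along a walk of at most $p$ steps.

There are $O(nmb^2)$ nodes. Each has $O(1)$ allowed steps, regardless of the amount of clutter. Hence there are at most $nmb^2\,2^{O(W)}$ contexts, and their coordinates have $O(b)$ bits.

### B. Score Design

A triple of labelled points is an *admissible triangle* if its source and target triangles are nondegenerate and counterclockwise, and the affine map between them has dilatation at most $K'$. For the linear part $J$, the last condition is the rational inequality $\|J\|_F^2\le(K'+1/K')\det J$. The *boundary* of the triangle is the sum of its three edges.

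Write a context $Z$, after cancellation, as a sum of edges $[a,a']$. We say that $Z$ bounds a *fan* at $(x,y)\in\mathcal S_X\times\mathcal S_Y$ if all the triangles $((x,y),a,a')$ are admissible. Since $Z$ is a cycle, their boundaries sum to $Z$.

Define $\operatorname{val}(Z)$ as the largest of the following values, or $-\infty$ if none applies:
$$
\begin{cases}
0, & Z\text{ is the boundary of an admissible triangle},\\
w(x,y), & Z\text{ bounds a fan at }(x,y),\\
\operatorname{val}(Z_1)+\operatorname{val}(Z_2), & Z=Z_1+Z_2\text{ with }Z_1,Z_2\text{ contexts}.
\end{cases}\tag{3}
$$
In the last case $Z_1$ and $Z_2$ have smaller area than $Z$, so the recursion is well founded.

A *frame* is a cycle that runs once counterclockwise around a simple polygon, with $u=v$ at every vertex.

### C. Solution

**Algorithm 1: Quasiconformal Logo Matching**

**Input:** $\mathcal S_X,\mathcal S_Y,w,\varepsilon$. **Output:** a piecewise affine $K'$-qc map.

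1. List all contexts and evaluate (3) in order of increasing area.
2. Among the contexts that are frames and have finite value, take one of largest value. Unfold its maximizing choices into triangles and fans.
3. Let $g$ be given by these triangles, and by the identity outside the frame.
4. Return the better of $g$ and the translation $z\mapsto z+y-x$ for a heaviest pair $(x,y)$. If step 2 finds no frame, return the translation.

The recursion never tests whether triangles overlap. The next statement shows why it need not.

**Proposition 1:**

*(i) If the boundaries of finitely many admissible triangles sum to a frame, then their affine maps, with the identity outside the frame, form a $K'$-qc map.*

*(ii) The map in step 3 has score at least the value of the chosen frame.*

*(iii) Algorithm 1 runs in time $2^{O(W)}|I|^{c_0}$.*

*Proof:* (i) Let $P$ be the polygon of the frame. Winding numbers are additive, so the indicator functions of the source triangles sum to that of $P$ almost everywhere. Thus the source triangles tile $P$, and likewise the target triangles do.

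In particular, no oriented source edge belongs to two triangles. Each labelled edge of a triangle is therefore either an edge of the frame, or is cancelled by a triangle on its other side that has the same endpoints and labels. So the tiling is edge-to-edge, and the maps agree across edges. Around a vertex, consecutive pieces share an edge, so all pieces give that vertex the same image. The resulting map is continuous. The same argument in the target gives a continuous inverse. The map has finitely many affine pieces, each orientation-preserving with dilatation at most $K'$, so it is $K'$-qc.

(ii) The boundaries of the unfolded triangles sum to the frame, so (i) applies. The boundary of a fan at $(x,y)$ has positive winding number around $x$. The fan therefore covers a neighborhood of $x$, and $g(x)=y$. Since the triangles do not overlap, no $x$ is used by two fans. Hence no weight is counted twice.

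(iii) Evaluating (3) takes time polynomial in $|I|$ and the number of contexts, with an absolute exponent. Two leaves of the unfolding cannot carry the same context, since they would overlap. So the unfolding has at most as many leaves as there are contexts. ∎

## III. Logo Detection and Recognition

It remains to show that either a frame or the translation achieves $(1-\varepsilon)\mathrm{OPT}_K$. The mesh and dissection below depend on an unknown optimal solution. They are used only in the analysis.

### A. Theoretical Foundation of the Algorithm

Let $S\subset\mathcal S_X$ with $|S|\ge2$, and let $r(z)$ be the distance from $z$ to the second nearest point of $S$. This function is 1-Lipschitz, and
$$\max\{1/2,\operatorname{dist}(z,S)\}\le r(z)\le|z|+2^b .$$
Write $\ell(R)$ for the longer side of a rectangle $R$. For an integer $M\ge16$, the *$M$-tiles* are the maximal dyadic squares $Q$ with $M\ell(Q)\le\min_Qr$. The parent of a tile fails this test, so
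$$M\ell(Q)\le r\le3M\ell(Q)\quad\text{on }Q.$$
The tiles form a locally finite tiling, and the sides of touching tiles differ by a factor of at most 2.

Join the center of each tile to all tile corners on its boundary. This triangulates the plane by right isosceles triangles. No angle is obtuse, so the *star* of each vertex (the union of its triangles) is convex.

For each $x\in S$, take a triangle containing $x$ and a vertex at which $x$ has barycentric coordinate at least $1/3$. Move that vertex to $x$. By convexity, each triangle of the star keeps at least a third of its height. The star lies within $5r(x)/M$ of $x$, while the other points of $S$ are at distance at least $r(x)$. These stars are therefore disjoint.

Call the resulting triangulation $\mathcal T_M$, and its vertex set $V_M\supset S$. For each triangle $T$ and each $z\in T$,
$$
\operatorname{diam}T\le Cr(z)/M,\qquad \operatorname{area}T\ge c\,r(z)^2/M^2. \tag{4}
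$$
Consequently, angles are bounded below and vertex degrees are bounded above by absolute constants. Distinct vertices $v,v'$ are at least $cr(v)/M$ apart. Each disc $D(z,2r(z)/M)$ meets at most $C$ triangles.

**Proposition 2:** *There are integers $M=M(K,K')$ and $L=L(K,K',b)$, with $b+1\le L=O(b)$, for which the following holds. Let $f$ be $K$-qc, and let $S\subset\mathcal S_X$ satisfy $|S|\ge2$ and $f(S)\subset\mathcal S_Y$. Then $\Omega=[-2^L,2^L]^2$ is a union of triangles of $\mathcal T_M$ and contains the stars of $S$. Moreover, there is a $K'$-qc map $g$, affine on each triangle, such that:*

*(a) $g=f$ on $S$, and $g$ is the identity outside the interior of $\Omega$.*

*(b) Each vertex $v\in\Omega\setminus S$ has integers $j(v),k(v)$ of absolute value $O(b)$ with $v\in2^{j(v)}\mathbb Z[i]$ and $g(v)\in2^{k(v)}\mathbb Z[i]$. For every neighbor $v'$ of $v$,*
$$|v-v'|\asymp2^{j(v)},\qquad|g(v)-g(v')|\asymp2^{k(v)}.$$

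*Proof:* See the Appendix. ∎

A *dissection* of $\Omega$ is an infinite binary tree of closed rectangles, called *cells*, with root $\Omega$. Each cell is cut perpendicularly to a longer side, within the middle half of that side. Over any two consecutive levels, $\ell$ shrinks to at most $3/4$ of its value.

**Proposition 3:** *Let $X\subset\mathcal S_X$ carry nonnegative weights $w$. There are a set $S\subset X$ with $w(S)\ge(1-\varepsilon)w(X)$ and a dissection of $\Omega$ in which every cell $R$ satisfies*
$$
\int_{\partial R}\frac{|dz|}{\operatorname{dist}(z,S)}\le CW. \tag{5}
$$

*Proof:* All points of $X$ are at distance at least $\ell(\Omega)/4$ from $\partial\Omega$.

Suppose first that $W=\sqrt n$, and take $S=X$. For a cell $R$ put $\ell=\ell(R)$ and $t=\ell/\sqrt n$. Separating the points within distance $t$ of $S$ from the others gives
$$\int_R\frac{dA}{\operatorname{dist}(z,S)}\le2\pi nt+\frac{\ell^2}{t}\le8\ell\sqrt n .$$
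By averaging, some permitted cut has line integral at most $16\sqrt n$. Use such a cut in every cell. Each side of a cell lies in one cut or in $\partial\Omega$, so (5) follows.

Otherwise let $N=\lceil16\varepsilon^{-1}\log_2(2n)\rceil$. We process the cells level by level, deleting points as we go. In a cell $R$, one of the two open halves along the longer side contains at most half of the surviving points of $R$. Measure the coordinate $t\in[0,\ell]$ from that end, and call the band $\ell/4\le t<3\ell/8$ the *zone* of $R$. Split the zone into $N$ equal half-open strips. Delete the points of a lightest strip, and cut along its midline.

Suppose a surviving point $x$ lies in the zone of $R$. Sixteen levels later, its cell has longer side at most $(3/4)^8\ell<\ell/8$. That cell lies in $\{t<\ell/2\}$, so it holds at most half as many surviving points as $R$ did. Hence, while it survives, $x$ lies in at most $16\log_2(2n)$ zones. Each cut deletes at most a fraction $1/N$ of the weight in its zone. The total deleted weight is therefore at most $\varepsilon w(X)$.

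Let $S$ be the set of points never deleted. A point $x\in S$ is at distance at least $\ell(R')/(16N)$ from the cutting line of every cell $R'$ containing it. Now fix a cell $R$. If $x\in R$, each side of $R$ lies on $\partial\Omega$ or on the cutting line of an ancestor containing $x$. If $x\notin R$, the cutting line of the last ancestor containing $x$ separates $x$ from $R$. In both cases $\operatorname{dist}(x,\partial R)\ge\ell(R)/(16N)$. The integral in (5) is thus at most $64N$. ∎

*Proof of Theorem 1:* Let $f$ attain $\mathrm{OPT}_K$. Let $X$ be the set of logo points it matches, with weights $w(x)=w(x,f(x))$. Take $S$ and a dissection from Proposition 3. If $|S|\le1$, the translation in step 4 has score at least $w(S)$. Otherwise take $g$ from Proposition 2, and label each mesh vertex $v$ by $g(v)$.

Let $v\in\Omega\setminus S$ be a vertex, and let $x$ be a nearest point of $S$. By (4) and (b), we have $|v-x|\le r(v)=O(2^{j(v)})$. Then (F2) gives $|g(v)-g(x)|=O(2^{k(v)})$, and $g(x)\in\mathcal S_Y$. For large $B$, every such vertex is therefore a node. By (b), every mesh edge between two such vertices is an allowed step in both directions.

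The *blocks* are the stars of the points of $S$ and the remaining triangles in $\Omega$. No block has a point of $S$ on its boundary. The labelled boundary $\partial\beta$ of a block $\beta$ bounds either an admissible triangle or a fan at $(x,f(x))$. In each block, mark an interior point that lies on no cut.

Call a cell *terminal* if $\ell(R)\le\min_Rr$, and stop each branch of the dissection at its first terminal cell. The remaining tree is finite because $r\ge1/2$. If $R$ is terminal, let $G(R)$ be the graph formed by the boundaries of the blocks meeting $R$. Otherwise, form $G(R)$ from the blocks meeting $\partial R$.

*The graph $G(R)$ is connected.* Its blocks cover a connected set and each of them meets that set. Two distinct blocks that intersect share a boundary vertex.

*The graph $G(R)$ has $O(W)$ edges.* A terminal cell is covered by $CM^2$ discs $D(z,2r(z)/M)$, so it meets $O(1)$ triangles. For any other cell, (5) lets us split $\partial R$ into at most $CMW$ arcs with $\int|dz|/r\le1/M$. Along such an arc, $\log r$ changes by at most $1/M$. The arc therefore lies in one disc $D(z,2r(z)/M)$ and meets at most $C$ triangles.

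A connected graph with $e$ edges has a walk of $2e$ steps that uses every edge. None of the above constants depends on $B$. We may thus fix $B$ so large that every cycle on $G(R)$ with positive area and coefficients in $\{-1,0,1\}$ is a context.

Let $Z(R)$ be the sum of $\partial\beta$ over the blocks marked in $R$. Its coefficients lie in $\{-1,0,1\}$. An uncancelled edge either lies on $\partial\Omega$, or separates a block marked in $R$ from one marked outside $R$. In both cases a block containing that edge meets $\partial R$. So $Z(R)$ is supported on $G(R)$, and it is a context whenever some block is marked in $R$.

For such $R$, we claim that $\operatorname{val}(Z(R))$ is at least the weight of the points whose stars are marked in $R$. If $R$ is terminal, add its blocks one at a time. Each block boundary and each partial sum is a context, so (3) gives the claim. If $R$ has children $R_1,R_2$, then $Z(R)=Z(R_1)+Z(R_2)$. The claim follows by induction, omitting a child in which no block is marked.

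Finally, $Z(\Omega)$ is a frame by (a), and its value is at least $w(S)\ge(1-\varepsilon)\mathrm{OPT}_K$. Proposition 1 completes the proof. ∎

### B. Properties and Considerations

Theorem 1 gives a worst-case version of the detection rule in [1], where $1-\tau$ is the tolerated occlusion. Let $w(x,y)=1$ for compatible descriptors and $0$ otherwise. Report the logo when the returned score is at least $(1-\varepsilon)\tau n$. Every $K$-qc copy with at least $\tau n$ compatible points present is then detected, whatever the clutter. Every detection comes with a $K'$-qc map matching at least $(1-\varepsilon)\tau n$ points, which can be checked triangle by triangle.

Matches are required to be exact. Localization error can be modelled by adding nearby pixels to $\mathcal S_Y$ with suitable weights, since $m$ enters the running time only through a fixed polynomial. The orientations and scales of interest points enter only through the weights. Folds and tears are outside the model.

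The output is a valid $K'$-qc map for every $B$. Only its near-optimality needs $B$ to be large. We have no explicit bound on the required value and make no claim of practical speed.

## IV. Computational Hardness

*Proof of Theorem 2:* Take a 3-SAT formula with $s\ge2$ clauses and between $2$ and $3s$ variables. Form a unit grid with a row for each clause and a column for each variable. A label at a grid vertex consists of a truth value for the variable and a bit stating whether the clause is satisfied by this or an earlier column.

Vertical edges require equal truth values. Horizontal edges require the bit to be updated correctly. The first edge of a row also checks the initial bit, and the last requires the final bit to be true. Number the labels $1,\dots,4$. Each grid edge now has a set of allowed label pairs, and a valid labelling exists exactly when the formula is satisfiable.

Fix a rational $\gamma\in(0,1/9)$ with $(1+9\gamma)/(1-9\gamma)\le K$, and a large even integer $N=N(K',\gamma)$. Color the grid vertices even and odd, as on a chessboard. On an edge from an even vertex $a$ to an odd vertex $a'$, place logo points
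$$x_t=a+t(a'-a),\qquad t=0,\tfrac1N,\dots,1 .$$
Each of the 16 label pairs defines a *strand* of displacements,
$$d_{\sigma\sigma'}(t)=\gamma\big((1-t)\sigma+i\,t\sigma'\big).$$
For each allowed pair, put $x_t+d_{\sigma\sigma'}(t)$ in $\mathcal S_Y$, with weight 1 as a partner of $x_t$. All other weights are 0. A constant rescaling makes all coordinates integers, and $n=O(s^2)$.

Suppose a valid labelling exists. Displace an even vertex with label $\sigma$ by $\gamma\sigma$, and an odd vertex with label $\sigma'$ by $i\gamma\sigma'$. Extend this displacement bilinearly to each square, and then to $\mathbb C$ by nearest-point projection onto the grid rectangle. The result is $9\gamma$-Lipschitz and follows an allowed strand on each edge. By (F5), $\mathrm{OPT}_K=n$.

Conversely, suppose a $K'$-qc map has score $n$. Its displacement at each grid vertex determines a label. Among any 17 consecutive logo points on an edge, two use the same strand, so their images are within $32/N$ of each other. By (F2), all 17 images are within $O(1/N)$ of each other. Consecutive displacements along the edge therefore differ by $O(1/N)$.

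For $t\le1/2$, a change of $\sigma$ between consecutive points changes the real part of the displacement by at least $\gamma/2-4\gamma/N$. This is impossible for large $N$, so $\sigma$ equals the label of $a$ on this half of the edge. Imaginary parts show likewise that $\sigma'$ equals the label of $a'$ for $t\ge1/2$. At $t=1/2$ the two labels form an allowed pair. The labelling is thus valid. ∎

For $K>1$, the running time in Theorem 1 cannot be polynomial in both $|I|$ and $1/\varepsilon$ unless P = NP, since one could take $\varepsilon<1/n$. Moreover, replacing $\sqrt n$ by $n^{1/2-\delta}$, with $0<\delta<1/2$, would solve 3-SAT in time $2^{O(s^{1-2\delta})}$.

## V. Conclusion

Planar point matching under arbitrary clutter and occlusion admits a bicriteria polynomial-time approximation scheme over all $K$-quasiconformal deformations, for every fixed $K$. The recursive use of context proposed in [1] leads to a global guarantee once contexts are closed curves carrying their own local scales. For $K>1$, some loss in weight is necessary unless P = NP.

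Three questions remain. Can $B$ be bounded explicitly? Can the exponent of $n$ be made independent of $\varepsilon$? And can a near-optimal set of matches be found with no slack in the dilatation?

## Appendix: Proof of Proposition 2

Fix $K_1=(K+K')/2$. Below, $C_1$ denotes constants that depend only on $K_1$. We choose a small $\eta\in(0,1)$, then a large $M_1$, and then a much larger $M$. All three depend only on $K,K'$.

### Step 1: Making the map the identity far away

We replace $f$ by a $K_1$-qc map that agrees with $f$ on $|z|\le2^b$ and is the identity on $|z|\ge\rho$. Here $2^b\le\rho=2^{O(b)}$, and $\rho$ does not depend on $f$.

Fix a small $\delta>0$ and then a large $\Gamma$, both depending only on $K,K_1$. Let $h_0$ be qc with $h_0(0)=0$, with coefficient $\mu_f$ on $D(0,\Gamma2^b)$ and $0$ elsewhere. Put $t=\max_{|z|\le2^b}|h_0(z)|$. By (F2), the set $h_0(D(0,\Gamma2^b))$ contains $D(0,\Gamma^{1/K}t/C_K)$, so $\varphi=f\circ h_0^{-1}$ is conformal on that disc.

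Let $A$ be the first-order Taylor polynomial of $\varphi$ at $0$. For large $\Gamma$, Koebe's distortion theorem gives $|\varphi'-A'|\le\delta|A'|$ on $D(0,2t)$. Let $\chi$ be the radial cutoff that falls linearly from 1 at radius $t$ to 0 at radius $2t$. Then $\chi\cdot(\varphi-A)$ is $3\delta|A'|$-Lipschitz. For small $\delta$, (F5) shows that
$$F=\big(A+\chi\cdot(\varphi-A)\big)\circ h_0$$
is $K_1$-qc. It equals $f$ on $|z|\le2^b$ and is conformal on $|z|>\Gamma2^b$.

Put $R_0=2\Gamma2^b$. On $|z|\ge R_0$, write $F(z)=az+E(z)$ with $E$ bounded and holomorphic. The map $F$ sends two distinct points of $\mathcal S_X$ into $\mathcal S_Y$, so (F2) gives $|F|\le2^{O(b)}$ on $|z|=R_0$. Cauchy's estimate and the maximum principle give $|a|,|E|\le2^{O(b)}$.

By the classical bound for conformal maps of the exterior of a disc, the image of $\{|z|\le R_0\}$ has diameter at most $4R_0|a|$. This image contains two integer points, so $|a|\ge1/(4R_0)$.

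Hence there is $R_1=2^{O(b)}$, with $R_1\ge 2R_0$, such that $|E|/R_1$ and $|E'|$ are at most $\delta|a|$ on $|z|\ge R_1$. Cut off $E$ linearly between the radii $R_1$ and $2R_1$. Beyond $2R_1$, replace $az$ by
$$z\exp\big(\chi_1(\log|z|)\log a\big),$$
where $\log a$ is the principal value. Here $\chi_1$ falls linearly from 1 to 0 over an interval of length $(1+|\log a|)/\delta=O(b)$ starting at $\log(2R_1)$, and then stays 0. Both modified regions have dilatation at most $1+C\delta\le K_1$; for the second, use logarithmic coordinates.

The resulting map is continuous, lies in $W^{1,2}_{\rm loc}$, satisfies the $K_1$ dilatation bound, and is the identity near infinity. By Stoïlow factorization [20, Ch. 5], it is an entire function composed with a $K_1$-qc map. That entire function is injective near infinity, so it is a similarity. The map is therefore $K_1$-qc, and we call it $f$ from now on.

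### Step 2: Replacing the coefficient by a smooth one

We claim that for all sufficiently large $M_1$, depending only on $K_1$ and $\eta$, there are $\Lambda=\Lambda(K_1,M_1)$ and a $K_1$-qc map $h$ with the following properties. Write $\Phi=f\circ h^{-1}$, and let $d(\zeta)$ be the distance from $\zeta$ to the second nearest point of $h(V_{M_1})$.

- **(H1)** The coefficient $\mu_h$ is smooth, with $|\nabla\mu_h|\le\Lambda/r$. It vanishes on every $M_1$-tile on which $\mu_f=0$ a.e.
- **(H2)** For every $\zeta_0$ there is a similarity $A$ with $|\Phi-A|\le\eta|A'|d(\zeta_0)$ on $D(\zeta_0,2d(\zeta_0))$.

Let $U=(0,1)^2$. Consider the normalized $K_1$-qc maps whose coefficient, restricted to $U$, lies in $C_c^\infty(U)$. By cutoff, mollification and (F4), they are dense among all normalized $K_1$-qc maps. By (F3), some finite library of them approximates every normalized $K_1$-qc map within $1/M_1$ on $\overline U$.

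For an $M_1$-tile $Q$, let $\alpha_Q$ be the dilation and translation taking $\overline U$ to $Q$. Let $\beta_Q$ be the similarity for which $\beta_Q^{-1}\circ f\circ\alpha_Q$ is normalized. Choose a library map $\varphi_Q$ approximating the latter, and put $\psi_Q=\beta_Q\circ\varphi_Q\circ\alpha_Q^{-1}$. If $\mu_f=0$ a.e. on $Q$, take $\psi_Q=f$ instead. In either case,
$$
|\psi_Q-f|\le\operatorname{diam}f(Q)/M_1\quad\text{on }Q. \tag{6}
$$
Let $h$ have coefficient $\mu_{\psi_Q}$ in the interior of each tile $Q$. It is $K_1$-qc. Property (H1) holds because the library is finite and $\ell(Q)\ge r/(3M_1)$ on $Q$.

Suppose (H2) fails for a sequence of such constructions with $M_1\to\infty$, in which $S$, $f$ and $\zeta_0$ may all vary. Translate and dilate the source, together with its tiles and vertices, so that $h^{-1}(\zeta_0)=0$ and $r(0)/M_1=1$. Normalize $f$ and $h$ by postcomposing with similarities. These changes do not affect (H2).

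Now $r/M_1\to1$ locally uniformly. Along a subsequence, the tiles converge to a locally finite cover of the plane by nondegenerate squares. By (F3), we may also assume that $f\to f_\infty$ and $h\to h_\infty$.

Let tiles $Q$ converge to $Q_\infty$. The maps $\psi_Q\circ h^{-1}$ are holomorphic on $h(\operatorname{int}Q)$. By (6), they converge locally uniformly on $h_\infty(\operatorname{int}Q_\infty)$ to $f_\infty\circ h_\infty^{-1}$, which is therefore holomorphic there. The boundaries of the limit squares have measure zero, so $\mu_{f_\infty}=\mu_{h_\infty}$ a.e. By (F1), $f_\infty=h_\infty$. Thus $\Phi$ tends to the identity locally uniformly.

By (4), the rescaled vertices near $0$ are uniformly separated, and two of them lie within a bounded distance of $0$. By (F2), $d(0)$ stays between two positive constants. So (H2) eventually holds with $A$ the identity, a contradiction.

### Step 3: Restoring the matches

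Let $\Psi_0(\zeta)$ be the mean of $\Phi$ over $D(\zeta,d(\zeta)/2)$, and put
$$
\Psi(\zeta)=\Psi_0(\zeta)+\sum_{q\in h(S)}\big(\Phi(q)-\Psi_0(q)\big)\Big(1-\frac{4|\zeta-q|}{d(q)}\Big)_+ .
$$
The terms of the sum have disjoint supports. Hence $H=\Psi\circ h$ equals $f$ on $S$.

Fix $\zeta_0$, write $d_0=d(\zeta_0)$, and take $A$ from (H2). We claim that
$$
\Psi-A\ \text{ is }\ C\eta|A'|\text{-Lipschitz on }D(\zeta_0,d_0/2). \tag{7}
$$
The function $d$ is 1-Lipschitz. For $\zeta,\zeta'\in D(\zeta_0,d_0/2)$, the averaging discs therefore lie in $D(\zeta_0,2d_0)$, and their normalized indicator functions differ by at most $C|\zeta-\zeta'|/d_0$ in $L^1$. Averaging reproduces $A$, so (H2) proves (7) for $\Psi_0$.

Now suppose the support of the term at $q$ meets $D(\zeta_0,d_0/2)$. Then
$$|d(q)-d_0|\le|q-\zeta_0|\le d(q)/4+d_0/2 .$$
It follows that $2d_0/5\le d(q)\le2d_0$ and $|q-\zeta_0|\le d_0$. The averaging disc at $q$ thus lies in $D(\zeta_0,2d_0)$, and $|\Phi(q)-\Psi_0(q)|\le2\eta|A'|d_0$. This term is $20\eta|A'|$-Lipschitz, which proves (7).

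We also claim that, for large $M_1$,
$$
H(z_0)=z_0\quad\text{whenever }|z_0|\ge4\rho. \tag{8}
$$
Every $M_1$-tile meeting $\{|z|\le\rho\}$ lies in $D(0,2\rho)$. By (H1), both $\mu_f$ and $\mu_h$ vanish outside that disc. Two vertices of $V_{M_1}$ lie within $C|z_0|/M_1$ of $z_0$, whereas that disc is at distance at least $|z_0|/2$ from $z_0$.

Put $\zeta_0=h(z_0)$. By (F2), for large $M_1$ the disc $D(\zeta_0,2d_0)$ avoids the image under $h$ of $\{|z|\le2\rho\}$, so $\Phi$ is holomorphic on it. The mean value property gives $\Psi_0(\zeta_0)=\Phi(\zeta_0)=z_0$. It also shows that any term of the sum whose support contains $\zeta_0$ has coefficient zero. This proves (8).

### Step 4: Interpolating on a finer mesh

Let $T\in\mathcal T_M$ have vertices $z_0,z_1,z_2$. We claim that for large $M$, the affine interpolant of $h$ on $T$ preserves orientation and has dilatation at most $K_1+\eta$.

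Otherwise take counterexamples with $M\to\infty$, in which $S$, $h$ and $T$ may vary. Change the source by a similarity so that $z_0=0$ and $z_1=1$, and normalize $h$. By (4) and (H1), the new coefficient has gradient at most $C\Lambda/M$ on $D(0,cM)$. Along a subsequence it converges pointwise to a constant. By (F4), $h$ converges to an orientation-preserving real-linear map of dilatation at most $K_1$. By (4), we may assume that $z_2$ converges to a nonreal point. The interpolants then converge to the same linear map, a contradiction.

Next put $\zeta_0=h(z_0)$. Of the two points of $h(V_{M_1})$ nearest to $\zeta_0$, at least one has its preimage at distance $cr(z_0)/M_1$ or more from $z_0$. By (4) and (F2),
$$|h(z)-\zeta_0|\le C_1(M_1/M)^{1/K_1}d(\zeta_0)<d(\zeta_0)/2\qquad(z\in T)$$
for large $M$. Thus (7) applies to the triangle with vertices $h(z_0),h(z_1),h(z_2)$. By the claim above, its angles are at least $1/C_1$. The linear part of the interpolant of $\Psi$ on this triangle is therefore within $C_1\eta|A'|$ of $A'$.

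Composing the two interpolants shows that, for small $\eta$, the interpolant of $H$ on $T$ preserves orientation and has dilatation at most $K_1+C_1\eta$.

### Step 5: Rounding

Let $L$ be the least integer with $2^L\ge8\rho$. The $M$-tiles meeting $\Omega$ have side less than $2^L$, so $\Omega$ is a union of tiles. The stars of $S$ lie in $D(0,2^{b+1})$, which is inside $\Omega$. Hence $\Omega$ is a union of triangles of $\mathcal T_M$.

For a vertex $v\in\Omega\setminus S$, let $2^{j(v)}$ be half the side of an $M$-tile containing $v$. Since $v$ is a corner, a side midpoint or the center of that tile, $v\in2^{j(v)}\mathbb Z[i]$. The edges at $v$ have lengths between $c2^{j(v)}$ and $C2^{j(v)}$.

Let $\lambda(v)$ be the least of the distances $|H(v)-H(v')|$ over the neighbors $v'$ of $v$. By Step 4, the image triangles have angles at least $1/C_1$. Since degrees are bounded, all these distances are at most $C_1\lambda(v)$. Put $k(v)=\lfloor\log_2(\eta\lambda(v))\rfloor$, and let $g(v)$ be a point of $2^{k(v)}\mathbb Z[i]$ nearest to $H(v)$. For $x\in S$, put $g(x)=H(x)=f(x)$.

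Each vertex of an image triangle moves by at most $\eta$ times the diameter of that triangle. For small $\eta$, the rounded triangles keep their orientation and have dilatation at most $K_1+C_1\eta\le K'$. Moreover, $|g(v)-g(v')|\asymp2^{k(v)}$ for every neighbor $v'$.

If $v\in\partial\Omega$, then for large $M$ both $v$ and its neighbors have modulus at least $4\rho$. By (8), $H(v)=v$ and $\lambda(v)\le C2^{j(v)}$. For small $\eta$ this gives $k(v)\le j(v)$. So $v$ already lies on the rounding lattice, and $g(v)=v$.

The boundaries of the labelled triangles in $\Omega$ therefore sum to a frame. By Proposition 1(i), they define a $K'$-qc map $g$ satisfying (a).

It remains to bound the scales. Since $1/2\le r\le2^{O(b)}$ on $\Omega$, we have $|j(v)|=O(b)$. Choose distinct $x,x'\in S$ with $|v-x|\ge1/2$. Apply (F2) in both directions to compare $|g(v)-g(x)|$ with $|g(x')-g(x)|\in[1,2^{b+1}]$. Then compare $|g(v)-g(v')|$ with $|g(v)-g(x)|$ in the same way. All these ratios lie between $2^{-O(b)}$ and $2^{O(b)}$, so $|k(v)|=O(b)$. This proves (b). ∎
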